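\documentclass[12pt]{iopart}

\begin{document}

\title{An elementary approach to the random matrix model of billiards with
point-like scatterers}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A chaotic billiard with $L$ point-like scatterers and broken time-reversal symmetry can be
modelled by an $N\times N$ matrix from the Gaussian unitary ensemble, perturbed by $L$
independent Gaussian terms of rank one. St\"ockmann's formulas for the averaged ratio of two
spectral determinants and for the density of states of this model are proved for all $N$,
all $L$ and every real coupling strength. The denominator of the ratio is replaced by a power
involving one diagonal matrix element, after which a single differentiation gives a recursion
in $N$ that is solved at once. The proof uses neither supersymmetry nor the joint distribution
of the eigenvalues.
\end{abstract}

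\renewcommand{\Im}{\mathrm{Im}\,}
\newcommand{\Str}{\mathrm{Str}\,}
\newcommand{\Sdet}{\mathrm{Sdet}\,}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\eqnobysec

\section{Motivation}

Billiards containing small scatterers at random positions are among the simplest systems in
which the influence of disorder on waves can be studied. St\"ockmann (2002), referred to as I
below, described them by a finite random matrix, assuming Gaussian wave function amplitudes at
the scatterers and taking the Hamiltonian of the empty billiard from the Gaussian unitary
ensemble (GUE). His main result expresses the averaged ratio of two spectral determinants as an
integral over one $2\times2$ supermatrix. A closed formula for the density of states follows
from it. The derivation passes through an integral over a supervector, a Hubbard-Stratonovich
transformation and two integral representations for powers of superdeterminants. Guhr and
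St\"ockmann (2004) extended it to the correlation functions. Reductions of this type are now
covered by the superbosonization formula (Littelmann \etal 2008), which is a substantial
theorem in its own right.

A second route starts from the fact that the Hamiltonian is the sum of a GUE matrix and a
Wishart matrix. The joint eigenvalue distribution of such sums was found by Kumar (2015) and,
in greater generality, by Claeys \etal (2015) and Kuijlaars and Rom\'an (2019). Kieburg (2017)
obtained the biorthogonal functions for the whole class of P\'olya ensembles, to which the
model belongs; see Claeys and Zhang (2026) for a recent extension. This is the most economical
of the earlier routes known to us. It needs the Jacobian of the transformation to eigenvalues,
the Harish-Chandra-Itzykson-Zuber integral, an $N$-dimensional Fourier inversion and the theory
of biorthogonal ensembles. The ratio of determinants requires a further theorem (see Akemann
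\etal 2020 and references therein).

Here we show that the results of I for the finite matrix model need none of this. The whole
problem is settled by the recursion of section \ref{rec}, which rests on one Gaussian integral
and on the rule for differentiating a determinant. Sections \ref{single} to \ref{dos} make its
solution explicit and put it into the forms given in I. Section \ref{strong} treats the strong
coupling limit. The formulas themselves are known, and what we contribute is the proof.

\section{The model}

Let $N\ge1$ and $L\ge0$ be integers, let $\lambda$ be real, and let $\sigma>0$. We study the
$N\times N$ Hermitian matrix
\begin{equation}\label{model}
  H_N=G+\lambda\sum_{l=1}^L v_lv_l^\dagger\,.
\end{equation}
The matrix $G$ has the GUE weight $\exp(-\Tr G^2/2\sigma^2)$, so that
$\av{|G_{nm}|^2}=\sigma^2$. Each $v_l$ is a complex $N$-component vector with the weight
$\exp(-v_l^\dagger v_l)$, and $G,v_1,\dots,v_L$ are independent. Brackets denote the average
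over all of them. In the billiard, $G$ stands for the kinetic energy, and the components of
$v_l$ are the rescaled wave function amplitudes at the $l$th scatterer. The normalization of I
is $\sigma^2=N/\pi^2$. We keep $\sigma$ fixed while $N$ varies, and this value may be inserted
at the end.

Write $h=(H_N)_{11}$, and let $H_N^{(j)}$ be the matrix left after deleting the $j$th row and
column. Three properties are immediate from the definition:

(a) $U^\dagger H_NU$ is distributed as $H_N$ for every fixed unitary matrix $U$.

(b) $H_N^{(j)}$ is distributed as $H_{N-1}$.

(c) $h$ is independent of $H_N^{(1)}$, since the two involve different elements of $G$ and
different components of the $v_l$.

The number $h$ is a Gaussian variable plus $\lambda$ times a sum of $L$ independent exponential
variables of mean one. Its distribution does not depend on $N$, and for imaginary $s$
\begin{equation}\label{phi}
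  \av{\rme^{-sh}}=\phi(s)\,,\qquad
  \phi(s)=\frac{\rme^{\sigma^2s^2/2}}{(1+\lambda s)^L}\,.
\end{equation}
The second expression defines $\phi$ for complex arguments as well. Note that $1/\phi$ is an
entire function.

The quantity to be calculated is the generating function
\begin{equation}\label{Z}
  Z_N(z,w)=\av{\frac{\det(w-H_N)}{\det(z-H_N)}}\,,
\end{equation}
where $\Im z>0$ and $w$ is any complex number. Empty determinants are equal to one, so $Z_0=1$.
The main result of I, at the end of its section 4, is
\begin{equation}\label{super}
  Z_N=\frac{1}{C_N}\int\rmd[S]\,\rme^{\Str(S{\bf E})}\,
  \frac{(\Sdet S)^N}{[\Sdet({\bf 1}+\lambda S)]^L}\,
  \rme^{\frac{\sigma^2}{2}\Str S^2}\,,
\end{equation}
with a $2\times2$ supermatrix $S$, ${\bf E}=\mathrm{diag}(z,w)$ and a normalization constant
$C_N$. Written out in components (see the appendix), this is the statement
\begin{equation}\label{main}
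  Z_N(z,w)=\int_0^{\rmi\infty}\rmd s\oint\frac{\rmd t}{2\pi\rmi}\,F_NB_N\,,
\end{equation}
where $t$ runs counterclockwise along a small circle about the origin, and
\begin{equation}\label{FB}
\fl F_k=\rme^{zs-wt}\,\frac{s^k\phi(s)}{t^k\phi(t)}\,,\qquad
  B_k=\frac{k}{st}-\sigma^2-\frac{L\lambda^2}{(1+\lambda s)(1+\lambda t)}\,.
\end{equation}
{\em We shall prove equation (\ref{main}) for all $N$, $L$, $\lambda$, $\sigma$, $z$ and $w$
specified above.}

In the averages below the numerators are polynomials in Gaussian variables, and the moduli of
the denominators are bounded from below by powers of $\Im z$. This justifies exchanging the
averages with derivatives and with integrals over the unit sphere.

\section{The recursion in $N$}\label{rec}

Let $\rmd\mu(u)$ be the uniform probability measure on the complex $N$-component unit vectors.
Every Hermitian $N\times N$ matrix $A$ satisfies
\begin{equation}\label{sphere}
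  \frac{1}{\det(z-A)}=\int\frac{\rmd\mu(u)}{(z-u^\dagger Au)^N}\,.
\end{equation}
Indeed, for real $z>\|A\|$ the left hand side is the Gaussian integral
$\pi^{-N}\int\rmd^{2N}x\,\rme^{-x^\dagger(z-A)x}$. Putting $x=ru$ and integrating over $r$ gives
the right hand side up to a constant, which the case $A=0$ shows to be one. Both sides are
analytic in $z$ outside the interval $[-\|A\|,\|A\|]$, so the identity extends to $\Im z>0$.
It is classical, being the formula for the generalized Stieltjes transform of a spline (Curry
and Schoenberg 1966; the connection with matrices is due to Okounkov, see Olshanski and Vershik
1996).

We insert equation (\ref{sphere}) into (\ref{Z}). For each $u$ we choose a unitary $U$ with
first column $u$. Then $u^\dagger H_Nu=(U^\dagger H_NU)_{11}$, while $\det(w-H_N)$ is unchanged
by conjugation with $U$. By (a) all $u$ contribute equally, and
\begin{equation}\label{corner}
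  Z_N(z,w)=\av{\frac{\det(w-H_N)}{(z-h)^N}}\,.
\end{equation}

Now we differentiate with respect to $w$, using
\begin{equation}\label{minors}
  \partial_w\det(w-H_N)=\sum_{j=1}^N\det\left(w-H_N^{(j)}\right)\,.
\end{equation}
By (b) and (c) the average of the term $j=1$ factorizes into $p_{N-1}(w)q_{N-1}(z)$, where
\begin{equation}\label{pq}
  p_k(w)=\av{\det(w-H_k)}\,,\qquad q_k(z)=\av{(z-h)^{-k-1}}\,.
\end{equation}
In each of the other terms $H_N^{(j)}$ is a copy of $H_{N-1}$ {\em whose upper left element is
still $h$}. Together these terms give
\begin{equation}\label{others}
  (N-1)\av{\frac{\det(w-H_{N-1})}{[z-(H_{N-1})_{11}]^N}}=-\partial_zZ_{N-1}\,,
\end{equation}
as one sees by differentiating equation (\ref{corner}) with $N-1$ in place of $N$. (For $N=1$
there are no such terms, and $\partial_zZ_0=0$.) Hence
\begin{equation}\label{recursion}
  \partial_wZ_N+\partial_zZ_{N-1}=p_{N-1}(w)\,q_{N-1}(z)\,.
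\end{equation}
Since $Z_N(z,z)=1$, this relation determines $Z_N$ from $Z_{N-1}$.

To solve it, put $K_N=\sum_{k=0}^{N-1}p_k(w)q_k(z)$, with $K_0=0$. Averaging equation
(\ref{minors}) gives $p_k'=kp_{k-1}$, and the definition of $q_k$ gives $q_{k-1}'=-kq_k$.
Therefore
\begin{equation}\label{K}
  \partial_wK_N=\sum_{k=1}^{N-1}k\,p_{k-1}q_k=-\partial_zK_{N-1}\,.
\end{equation}
If the functions $1+(w-z)K_N$ are inserted into the left hand side of equation
(\ref{recursion}), the derivatives of $K_N$ and $K_{N-1}$ thus cancel, leaving
$K_N-K_{N-1}=p_{N-1}q_{N-1}$. These functions also equal one for $w=z$ and for $N=0$. By
induction,
\begin{equation}\label{sum}
  Z_N(z,w)=1+(w-z)\sum_{k=0}^{N-1}p_k(w)\,q_k(z)\,.
\end{equation}
Equation (\ref{sum}) is the central formula. It reduces the ratio of determinants to averages
of a single determinant and of functions of the single number $h$.

\section{The average of one determinant}\label{single}

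The polynomials $p_k$ follow from two familiar observations, found for instance in Godsil and
Gutman (1981) and in Marcus \etal (2015), respectively.

First expand $\det(w-G)$, for a $k\times k$ matrix $G$, as a sum over permutations. A cycle of
length three or more contains an element $G_{nm}$ without its conjugate $G_{mn}$, and averages
to zero. A fixed point contributes $w$, and a transposition $-\sigma^2$. There are
$k!/[2^mm!(k-2m)!]$ permutations made of $m$ disjoint transpositions, whence
\begin{equation}\label{gue}
  \av{\det(w-G)}=\sum_{0\le m\le k/2}\frac{(-\sigma^2/2)^m\,k!}{m!\,(k-2m)!}\,w^{k-2m}
  =\rme^{-\sigma^2\partial_w^2/2}\,w^k\,.
\end{equation}

Next add one scatterer to a fixed matrix $A$. With $\mathrm{adj}$ denoting the adjugate, we have
$\det(w-A-\lambda vv^\dagger)=\det(w-A)-\lambda v^\dagger\mathrm{adj}(w-A)v$. Averaging over $v$
turns the quadratic form into the trace of the adjugate, which is $\partial_w\det(w-A)$. Each
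scatterer therefore acts as the operator $1-\lambda\partial_w$, and
\begin{equation}\label{pk}
  p_k(w)=(1-\lambda\partial_w)^L\,\rme^{-\sigma^2\partial_w^2/2}\,w^k
  =\frac{1}{\phi(-\partial_w)}\,w^k\,.
\end{equation}
All quantities in equation (\ref{sum}) are now explicit.

\section{The integral representation}\label{integral}

It remains to recognize the sum (\ref{sum}) as the integral (\ref{main}). The residue theorem
and Euler's integral give
\begin{equation}\label{euler}
\fl w^k=(-1)^kk!\oint\frac{\rmd t}{2\pi\rmi}\,\frac{\rme^{-wt}}{t^{k+1}}\,,\qquad
  \frac{1}{(z-h)^{k+1}}=\frac{(-1)^{k+1}}{k!}\int_0^{\rmi\infty}\rmd s\,s^k\rme^{(z-h)s}\,.
\end{equation}
We apply the operator in (\ref{pk}) to the first formula. The second may be averaged under the
integral sign, since $|\rme^{(z-h)s}|=\rme^{-|s|\Im z}$. This yields
\begin{equation}\label{pqint}
\fl p_k(w)=(-1)^kk!\oint\frac{\rmd t}{2\pi\rmi}\,\frac{\rme^{-wt}}{t^{k+1}\phi(t)}\,,\qquad
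  q_k(z)=\frac{(-1)^{k+1}}{k!}\int_0^{\rmi\infty}\rmd s\,s^k\rme^{zs}\phi(s)\,.
\end{equation}
Thus $-p_kq_k$ is the integral of $F_k/t$, with the paths and the measure of equation
(\ref{main}).

The functions (\ref{FB}) obey
\begin{equation}\label{telescope}
  F_{k+1}B_{k+1}-F_kB_k=(z-w-\partial_s-\partial_t)\,\frac{F_k}{t}\,,
\end{equation}
because both sides are equal to $F_k/t$ times $(k+1)/t-k/s+(s-t)B_0$. (The operator
$\partial_s+\partial_t$ plays the same role in the Christoffel-Darboux formula of Guhr and
St\"ockmann (2004).) Let $J_k$ be the integral of $F_kB_k$, and integrate equation
(\ref{telescope}). The $t$ derivative drops out. The $s$ derivative leaves a boundary term at
$s=0$, which vanishes for $k\ge1$ and equals $p_0=1$ for $k=0$. Consequently
\begin{equation}\label{J}
  J_{k+1}-J_k=\delta_{k0}+(w-z)\,p_k(w)\,q_k(z)\,.
\end{equation}
Moreover $J_0=0$, since $F_0B_0$ has no pole in $t$. Summing over $k=0,\dots,N-1$ and comparing
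with equation (\ref{sum}), we find $J_N=Z_N$. This proves equation (\ref{main}), the main result
of I.

\section{The density of states}\label{dos}

The averaged trace of the Green function is the derivative of $Z_N$ with respect to $w$ at
$w=z$. It can be read off from equation (\ref{sum}),
\begin{equation}\label{green}
  \av{\Tr\frac{1}{z-H_N}}=\sum_{k=0}^{N-1}p_k(z)\,q_k(z)\,.
\end{equation}
As $\phi$ has Gaussian decay along the imaginary axis, equation (\ref{pqint}) shows that $q_k$
is continuous up to the real axis. By Stieltjes inversion the averaged density of states
$\rho_{NL}(E)$ exists and is $-1/\pi$ times the imaginary part of the right hand side of
(\ref{green}) at $z=E$. There $p_k$ is real, and complex conjugation reflects the path of the
$s$ integration. Hence
\begin{equation}\label{imq}
  -\frac{1}{\pi}\Im q_k(E)=\frac{(-1)^k}{k!}
  \int_{-\rmi\infty}^{\rmi\infty}\frac{\rmd s}{2\pi\rmi}\,s^k\rme^{Es}\phi(s)
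  =\frac{(-1)^k}{k!}\,\omega^{(k)}(E)\,,
\end{equation}
where $\omega$ is the probability density of $h$, obtained from equation (\ref{phi}) by Fourier
inversion. We conclude that
\begin{equation}\label{rho}
  \rho_{NL}(E)=\sum_{k=0}^{N-1}\frac{(-1)^k}{k!}\,p_k(E)\,\omega^{(k)}(E)\,.
\end{equation}
This is the form in which the result appears for P\'olya ensembles (Kieburg 2017, theorem
III.1).

For $\lambda\ne0$ the notation of I is reached by putting
\begin{equation}\label{scale}
  \epsilon=\frac{E}{\sqrt2\,\sigma}\,,\qquad\alpha=\frac{\sigma}{\sqrt2\,\lambda}\,,
\end{equation}
and substituting $s=\sqrt2\,x/\sigma$ in equation (\ref{imq}) and $t=\sqrt2\,y/\sigma$ in
equation (\ref{pqint}). One gets
\begin{equation}\label{rhoI}
  \rho_{NL}(E)=\frac{1}{\sqrt2\,\sigma}\sum_{k=0}^{N-1}I_{kL}\,\bar I_{kL}\,,
\end{equation}
where
\begin{eqnarray}
  I_{kL}&=&\frac{1}{\pi\rmi}\int_{-\rmi\infty}^{\rmi\infty}\rmd x\,
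  \frac{(2x)^k}{(x+\alpha)^L}\,\rme^{x^2+2\epsilon x}\,,\label{I}\\
  \bar I_{kL}&=&\frac{1}{\pi\rmi}\oint\rmd y\,
  \frac{(y+\alpha)^L}{(2y)^{k+1}}\,\rme^{-y^2-2\epsilon y}\,.\label{Ibar}
\end{eqnarray}
With $\sigma^2=N/\pi^2$ the prefactor is $\pi/\sqrt{2N}$, and equation (\ref{rhoI}) is the
closed expression of section 5 of I. Since $\partial_\epsilon I_{kL}=I_{(k+1)L}$,
$\partial_\epsilon\bar I_{kL}=-\bar I_{(k-1)L}$ and $\bar I_{(-1)L}=0$, the derivative of the
sum telescopes to $\rho_{NL}'(E)=I_{NL}\bar I_{(N-1)L}/2\sigma^2$, as also stated there.

\section{The strong coupling limit}\label{strong}

We now let $\lambda\to+\infty$, that is $\alpha\to0$, with $N$, $L$ and $\sigma$ fixed. Two
energy scales have to be distinguished.

(i) $E$ fixed

On the imaginary axis both $|x|$ and $\alpha$ are at most $|x+\alpha|$. For $k\ge L$ dominated
convergence therefore gives $I_{kL}\to2^LI_{(k-L)0}$, while
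$\bar I_{kL}\to2^{-L}\bar I_{(k-L)0}$. For $k<L$ the residue (\ref{Ibar}) involves only the
powers $y^0,\dots,y^k$ of $(y+\alpha)^L$, so $\bar I_{kL}=O(\alpha^{L-k})$. At the same time
$\alpha^{L-k}I_{kL}\to0$, because $\alpha^{L-k}x^k/(x+\alpha)^L$ has modulus at most one and
tends to zero for $x\ne0$. Only the terms with $k\ge L$ survive in equation (\ref{rhoI}), and
\begin{equation}\label{limit1}
  \lim_{\lambda\to\infty}\rho_{NL}(E)=\left\{\begin{array}{ll}
    \rho_{(N-L)0}(E) & \mbox{for } L<N\,,\\
    0 & \mbox{for } L\ge N\,.
  \end{array}\right.
\end{equation}
For $L<N$ this is the density of a GUE with $N-L$ levels and the same $\sigma$.

(ii) $r=E/\lambda$ fixed, $L\ge N$

The function $\lambda\rho_{NL}(\lambda r)$ is the density of states of $H_N/\lambda$. It is given
by equation (\ref{rho}) with $\sigma/\lambda$ and $1$ in place of $\sigma$ and $\lambda$. Then
$\omega$ is the convolution of a Gaussian of variance $\sigma^2/\lambda^2$ with
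\begin{equation}\label{gamma}
  \gamma(r)=\Theta(r)\,\frac{r^{L-1}\rme^{-r}}{(L-1)!}\,,
\end{equation}
where $\Theta$ is the unit step function. For $k\le N-1\le L-1$ the derivative $\gamma^{(k)}$
contains no delta function. It is bounded, and continuous for $r\ne0$. Thus $\omega^{(k)}$ stays
bounded and tends to $\gamma^{(k)}$ for $r\ne0$. In terms of the Laguerre polynomials
${\cal L}_k^{(a)}(r)=\sum_{j=0}^k{k+a\choose k-j}(-r)^j/j!$, equation (\ref{pk}) and Leibniz'
rule give
\begin{eqnarray}
  p_k(r)\to(1-\partial_r)^Lr^k=(-1)^kk!\,{\cal L}_k^{(L-k)}(r)\,,\\
  \gamma^{(k)}(r)=\frac{\Theta(r)\,k!}{(L-1)!}\,r^{L-k-1}\rme^{-r}{\cal L}_k^{(L-k-1)}(r)\,.
\end{eqnarray}
For $r\ne0$ we obtain
\begin{equation}\label{limit2}
\fl \lim_{\lambda\to\infty}\lambda\rho_{NL}(\lambda r)=\frac{\Theta(r)\,\rme^{-r}}{(L-1)!}
  \sum_{k=0}^{N-1}k!\,r^{L-k-1}{\cal L}_k^{(L-k-1)}(r)\,{\cal L}_k^{(L-k)}(r)\,.
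\end{equation}

Equations (\ref{limit1}) and (\ref{limit2}) are the two strong coupling formulas of I at finite
$N$. The convergence in (\ref{limit2}) is bounded on finite intervals, and $H_N/\lambda$ tends
to the Wishart matrix $W=\sum_lv_lv_l^\dagger$, so the limit is the averaged density of states
of $W$. Its form for large $N$, obtained in I by a WKB approximation, is the law of Marchenko
and Pastur (1967), which we quote without deriving it again. If $N\to\infty$ and $L/N\to c>1$,
the normalized eigenvalue distribution of $W/N$ converges weakly to the density
$\sqrt{4c-(x-c-1)^2}/(2\pi x)$ on the interval where the root is real. On the scale $r=Nx$, and
normalized to $N$ levels, this is the expression $\sqrt{4LN-(r-L-N)^2}/(2\pi r)$ of I.

\section{Discussion}

The proof depends on the fact that equation (\ref{corner}) keeps its shape when the numerator is
differentiated. A principal minor either omits the element $h$ and is independent of it, or
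contains it and reproduces the same problem with one level less. In the second case the number
of minors, $N-1$, is exactly the exponent brought down by differentiating the denominator of
$Z_{N-1}$. The radial treatment of the commuting variables behind equation (\ref{corner}) is in
the spirit of Fyodorov (2002), where the numerator is still represented by anticommuting
variables. We have not met the recursion (\ref{recursion}) in the literature.

Section \ref{rec} uses only the properties (a) to (c) and the existence of moments. The averages
over the shape and over the scatterers, which in I each require an auxiliary supermatrix, are
therefore done together, and no distinction between $L<N$ and $L\ge N$ arises. The constant term
in equation (\ref{sum}) is simply the initial value of the recursion. In the supersymmetric
treatment it is the Efetov-Wegner boundary term, which is left out when $S$ is diagonalized in I
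and does not affect the density of states (see Guhr and St\"ockmann 2004).

Two limitations should be kept in mind.

(i) All statements concern the matrix (\ref{model}). That it describes a real chaotic billiard is
a physical hypothesis here, as it is in I.

(ii) We have treated one ratio of determinants with broken time-reversal symmetry, which is the
setting of I. The longer routes described in section 1 give the higher correlation functions as
well, and these have not been derived here.

\appendix

\section{The supermatrix integral in components}

This appendix only translates the notation of equation (\ref{super}) into that of equation
(\ref{main}). In the conventions of I,
\begin{equation}
\fl S=\left(\begin{array}{cc}s&\eta^*\\ \eta&t\end{array}\right)\,,\qquad
  \Str S=s-t\,,\qquad\Sdet S=\frac{s-\eta^*\eta/t}{t}\,,
\end{equation}
where $\eta$ and $\eta^*$ anticommute, $s$ runs from $0$ to $\rmi\infty$, and $t$ encircles the
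origin. Put $\nu=\eta^*\eta$, so that $\nu^2=0$. Then $\Str(S{\bf E})=zs-wt$,
$\Str S^2=s^2-t^2+2\nu$, and
\begin{eqnarray}
\fl (\Sdet S)^N=\left(\frac{s}{t}\right)^N\left(1-\frac{N\nu}{st}\right)\,,\\
\fl [\Sdet({\bf 1}+\lambda S)]^{-L}=\left(\frac{1+\lambda t}{1+\lambda s}\right)^L
  \left(1+\frac{L\lambda^2\nu}{(1+\lambda s)(1+\lambda t)}\right)\,,\\
\fl \rme^{\frac{\sigma^2}{2}\Str S^2}=\rme^{\frac{\sigma^2}{2}(s^2-t^2)}
  \left(1+\sigma^2\nu\right)\,.
\end{eqnarray}
The integrand of equation (\ref{super}) is thus $F_N(1-\nu B_N)$. Integration over $\eta^*$ and
$\eta$ extracts the coefficient of $\nu$, so the right hand sides of (\ref{super}) and
(\ref{main}) agree up to a factor depending on $N$ only. The constant $C_N$, called $I_N$ in I,
is fixed there by the requirement that the right hand side of (\ref{super}) be
$(\Sdet{\bf E})^{-N}=(w/z)^N$ for $\sigma=\lambda=0$. For these values the right hand side of
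(\ref{main}) is, by equation (\ref{euler}),
\begin{equation}
\fl N\int_0^{\rmi\infty}\rmd s\,s^{N-1}\rme^{zs}\oint\frac{\rmd t}{2\pi\rmi}\,
  \frac{\rme^{-wt}}{t^{N+1}}
  =N\,\frac{(N-1)!}{(-z)^N}\,\frac{(-w)^N}{N!}=\left(\frac{w}{z}\right)^N\,.
\end{equation}
The factor is therefore one.

\section*{References}

\begin{harvard}

\item[] Akemann G, Strahov E and W\"urfel T R 2020 {\it Ann. Henri Poincar\'e} {\bf 21} 3973
(arXiv:2003.08128)
\item[] Claeys T, Kuijlaars A B J and Wang D 2015 {\it Random Matrices: Theory Appl.} {\bf 4}
1550017 (arXiv:1505.00610)
\item[] Claeys T and Zhang J 2026 Biorthogonal ensembles of derivative type {\it Preprint}
arXiv:2601.18427
\item[] Curry H B and Schoenberg I J 1966 {\it J. Analyse Math.} {\bf 17} 71
\item[] Fyodorov Y V 2002 {\it Nucl. Phys. B} {\bf 621} 643 (arXiv:math-ph/0106006)
\item[] Godsil C D and Gutman I 1981 On the matching polynomial of a graph, in {\it Algebraic
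Methods in Graph Theory} vol I (Amsterdam: North-Holland) p 241
\item[] Guhr T and St\"ockmann H-J 2004 {\it J. Phys. A} {\bf 37} 2175 (arXiv:cond-mat/0405062)
\item[] Kieburg M 2017 Additive matrix convolutions of P\'olya ensembles and polynomial ensembles
{\it Preprint} arXiv:1710.09481
\item[] Kuijlaars A B J and Rom\'an P 2019 {\it Int. Math. Res. Not.} {\bf 2019} 1005
(arXiv:1611.08932)
\item[] Kumar S 2015 {\it Phys. Rev. E} {\bf 92} 032903 (arXiv:1504.01281)
\item[] Littelmann P, Sommers H-J and Zirnbauer M R 2008 {\it Commun. Math. Phys.} {\bf 283} 343
(arXiv:0707.2929)
\item[] Marchenko V A and Pastur L A 1967 {\it Math. USSR Sb.} {\bf 1} 457
\item[] Marcus A W, Spielman D A and Srivastava N 2015 {\it Ann. of Math.} {\bf 182} 327
\item[] Olshanski G and Vershik A 1996 {\it Amer. Math. Soc. Transl. Ser. 2} {\bf 175} 137
(arXiv:math/9601215)
\item[] St\"ockmann H-J 2002 {\it J. Phys. A} {\bf 35} 5165 (arXiv:cond-mat/0207351)

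\end{harvard}

\end{document}
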